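# ERROR BOUNDS FOR PERTURBED CONVEX SYSTEMS: AN ELEMENTARY PROOF OF STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Kruger, Ngai, and Théra on stability of error bounds for a lower semicontinuous convex inequality in a Banach space. We treat local bounds and, under their asymptotic qualification condition, global bounds, and then deduce their theorems for compactly indexed semi-infinite systems. No variational principle is used: the proof rests on the Hahn–Banach theorem, convexity along segments, and one sequence of midpoints.

**Key words.** error bounds, convex inequality, perturbation, subdifferential

**AMS subject classifications.** 49J52, 90C25, 90C31, 90C34

## 1. Introduction

This paper revisits the stability theorems for convex error bounds proved by Kruger, Ngai, and Théra [8], which extend the finite-dimensional results of [9]. The subject goes back to Hoffman [5]; for background and applications see the survey by Pang [10].

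Let $X\ne\{0\}$ be a real Banach space, and let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions $X\to\mathbb R\cup\{+\infty\}$. For $f\in\Gamma_0(X)$ with $S_f:=\{x: f(x)\le0\}\neq\emptyset$, the *local* (at a zero $\bar x$ of $f$) and *global error bound moduli* are

$$\operatorname{Er}f(\bar x):=\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{d(x,S_f)},\qquad \operatorname{Er}f:=\inf_{f(x)>0}\frac{f(x)}{d(x,S_f)}.$$

The main results of [8], Theorems 8 and 25, describe the behavior of these moduli under perturbations of $f$ in terms of

$$\varsigma(f,x):=d(0,\operatorname{Bdry}\partial f(x)),\qquad \varsigma(f):=\inf_{f(x)=0}\varsigma(f,x).$$

They are Theorems 4 and 11 below. Their semi-infinite counterparts [8, Theorems 18 and 28] are Theorems 7 and 14. All four are proved in full, and the restriction $\dim X<\infty$ made in [8] for linear perturbations is not needed.

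The earlier proofs known to us first express the moduli through slopes at infeasible points. In [8], Ekeland's variational principle is applied three times: to obtain such a formula, to show that certain perturbations destroy the bound, and to compare subdifferentials of two suprema. The global estimates are imported from Azé and Corvellec [1]. Kruger, López, and Théra [7] refine the results of [8], relying on those results and on Ekeland's principle. Wei, Théra, and Yao [12, 13, 14] replace subdifferentials by the least directional derivative, an idea which we adopt. Their treatment of lower semicontinuous functions [14] still uses Ekeland's principle both for the slope formula and for the instability statements, and it appeals to [8, Theorem 1].

Our proof needs no slope formula, and it is shorter for three reasons.

- The local theorem follows directly from the definition of the modulus. Robinson's inequality [11] gives the lower estimate, and a half-space containing the perturbed solution set gives the upper one.
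- A violation of a global bound survives the passage to the midpoint between the given point and an almost nearest solution. Repeating this step produces a violation of a local bound.
- The global semi-infinite theorem reduces to the results for one inequality, without comparing subdifferentials at different points.

The only result we quote is the Hahn–Banach theorem, including its *sandwich* form [2, Chapter 4]: if a proper convex function on $X$ majorizes a real-valued continuous concave function, then some continuous affine function lies between them.

Section 2 deals with local bounds and section 3 with global ones. We write $B^*$ for the closed dual unit ball and set $\inf\emptyset=d(x,\emptyset)=0^{-1}=+\infty$.

## 2. Stability of local error bounds

We begin by rewriting $\varsigma(f,x)$ in terms of values of $f$. For $f\in\Gamma_0(X)$ and $x\in\operatorname{dom}f$, put

$$s(f,x):=\inf_{u\ne x}\frac{f(u)-f(x)}{\|u-x\|}=\liminf_{u\to x}\frac{f(u)-f(x)}{\|u-x\|}\in[-\infty,+\infty].\tag{1}$$

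The two expressions agree because the quotient does not increase as $u$ moves toward $x$ along a segment.

**PROPOSITION 1.** *Let $f\in\Gamma_0(X)$ and $x\in\operatorname{dom}f$. Then $\varsigma(f,x)=|s(f,x)|$, and $0\in\operatorname{int}\partial f(x)$ if and only if $s(f,x)>0$.*

*Proof.* Write $s=s(f,x)$ and $C=\partial f(x)$. For $r\ge0$,

$$rB^*\subseteq C\iff s\ge r,\qquad\quad rB^*\cap C\ne\emptyset\iff s\ge-r.$$

The first equivalence and the forward implication in the second follow from the definition of $C$ and the formula $\|h\|=\max_{x^*\in B^*}\langle x^*,h\rangle$. If $s\ge-r$, insert a continuous affine function between $f(x)-r\|\cdot-x\|$ and $f$; its linear part belongs to $rB^*\cap C$.

The set $C$ is closed. If $0\in C$, then $d(0,\operatorname{Bdry}C)=\sup\{r\ge0:rB^*\subseteq C\}=s$. Otherwise $d(0,\operatorname{Bdry}C)=d(0,C)=-s$. □

We shall use Robinson's inequality [11] in the form

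$$\frac{f(x)}{d(x,S_f)}\ge\frac{-f(w)}{\|x-w\|}\qquad\text{whenever } f(w)<0<f(x).\tag{2}$$

This is trivial if $f(x)=\infty$. Otherwise it holds because, by convexity, $x+\lambda(w-x)\in S_f$ for $\lambda:=f(x)/(f(x)-f(w))\le f(x)/(-f(w))$.

**PROPOSITION 2.** *If $f\in\Gamma_0(X)$ and $f(\bar x)=0$, then $\operatorname{Er}f(\bar x)\ge\varsigma(f,\bar x)$.*

*Proof.* Let $s=s(f,\bar x)$. If $s\ge0$, then $f(x)\ge s\|x-\bar x\|\ge s\,d(x,S_f)$ for $x\notin S_f$. If $s<0$, let $x\to\bar x$ in (2) and take the supremum over $w$ to get $\operatorname{Er}f(\bar x)\ge-s$. □

**DEFINITION 3** ([8]). Let $f(\bar x)<\infty$ and $\varepsilon\ge0$. The set $\operatorname{Ptb}(f,\bar x,\varepsilon)$ consists of the functions $g$ with $g(\bar x)=f(\bar x)$ and

$$\limsup_{x\to\bar x}\frac{|g(x)-f(x)|}{\|x-\bar x\|}\le\varepsilon,$$

where $\infty-\infty$ is read as $0$.

By the second expression in (1), such a perturbation moves $s$ by at most $\varepsilon$, and adding a constant does not move it at all. Hence, for $f,g\in\Gamma_0(X)$ finite at $x$,

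$$g-g(x)\in\operatorname{Ptb}(f-f(x),x,\varepsilon)\ \Longrightarrow\ \varsigma(f,x)-\varepsilon\le\varsigma(g,x)\le\varsigma(f,x)+\varepsilon.\tag{3}$$

**THEOREM 4.** *Let $f\in\Gamma_0(X)$, $f(\bar x)=0$, and $\varepsilon>0$.*

(i) *Every $g\in\Gamma_0(X)\cap\operatorname{Ptb}(f,\bar x,\varepsilon)$ satisfies $\operatorname{Er}g(\bar x)\ge\varsigma(f,\bar x)-\varepsilon$.*

(ii) *If $0\in\operatorname{Bdry}\partial f(\bar x)$, then $g:=f+\varepsilon\|\cdot-\bar x\|$ belongs to $\Gamma_0(X)\cap\operatorname{Ptb}(f,\bar x,\varepsilon)$, and $\operatorname{Er}g(\bar x)\le\varepsilon$.*

(iii) *If $0\in\operatorname{Bdry}\partial f(\bar x)$, the same is true of $g:=f+\langle x^*,\cdot-\bar x\rangle$ for some $x^*\in\varepsilon B^*$.*

*Proof.* (i) Combine Proposition 2, applied to $g$, with (3).

In (ii) and (iii), membership of $g$ in the stated class is clear. Moreover $s(f,\bar x)=0$, so $f\ge0$.

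(ii) Here $S_g=\{\bar x\}$, and therefore $\operatorname{Er}g(\bar x)=s(g,\bar x)=\varepsilon$.

(iii) Let $\xi=\varepsilon/2$. Choose $y\ne\bar x$, and then $x^*$ of norm $\xi$, such that

$$f(y)\le\xi\|y-\bar x\|=\langle x^*,y-\bar x\rangle.$$

These relations persist when $y$ is replaced by any $x\in(\bar x,y]$, so $0<g(x)\le\varepsilon\|x-\bar x\|$ for such $x$. Every $u\in S_g$ satisfies $\langle x^*,u-\bar x\rangle\le g(u)\le0$, whence

$$\xi\|x-u\|\ge\langle x^*,x-u\rangle\ge\langle x^*,x-\bar x\rangle=\xi\|x-\bar x\|.$$

Thus $0<g(x)\le\varepsilon\,d(x,S_g)$ on $(\bar x,y]$. Let $x\to\bar x$. □

*Remark 5.* The number $s(f,x)=\inf_{\|h\|=1}f'(x;h)$ is the one used in [12, 13, 14]. The inequality in Proposition 2 is part of [8, Theorem 1]. The perturbation in (iii) appears in [7, 14], where its effect is estimated with Ekeland's principle.

We pass to systems $f_t(x)\le0$, $t\in T$, where $T$ is a nonempty compact Hausdorff space. As in [8], $\mathcal G(X,T)$ is the class of families $\{f_t\}$ of continuous convex functions $X\to\mathbb R$ for which each map $t\mapsto f_t(x)$ is continuous. With such a family we associate

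$$f:=\max_{t\in T}f_t\in\Gamma_0(X),\qquad T_f(x):=\{t\in T:f_t(x)=f(x)\}.$$

For a second family $\{g_t\}$ we define $g$ and $T_g$ in the same way, and put

$$\Delta(x,u):=\sup_{t\in T}\frac{|(g_t-f_t)(u)-(g_t-f_t)(x)|}{\|u-x\|},\qquad u\ne x.$$

Part (i) of the next lemma is a form of the classical rule for differentiating a maximum (see [6]). We include its compactness proof.

**LEMMA 6.** *Let $\{f_t\},\{g_t\}\in\mathcal G(X,T)$ and $\bar x\in X$.*

(i) *For each $u\ne\bar x$ there is a $t\in T_f(\bar x)$ with $f_t(u)-f_t(\bar x)\ge s(f,\bar x)\|u-\bar x\|$.*

(ii) *One has $s(g,\bar x)\ge s(f,\bar x)-\varepsilon$ provided that*

$$T_f(\bar x)\subseteq T_g(\bar x)\quad\text{and}\quad\limsup_{u\to\bar x}\Delta(\bar x,u)\le\varepsilon.\tag{4}$$

*Proof.* (i) We may assume that $c:=s(f,\bar x)\|u-\bar x\|>-\infty$. The closed sets

$$K_\lambda:=\{t: f_t(u)-f_t(\bar x)\ge c+(f(\bar x)-f_t(\bar x))/\lambda\},\qquad 0<\lambda\le1,$$

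shrink as $\lambda\downarrow0$. They are nonempty: if $t\in T_f(v)$ with $v=\bar x+\lambda(u-\bar x)$, then

$$f_t(\bar x)+\lambda(f_t(u)-f_t(\bar x))\ge f_t(v)=f(v)\ge f(\bar x)+\lambda c.$$

By compactness they have a common point, which is the required index.

(ii) The index $t$ from (i) lies in $T_g(\bar x)$, so

$$g(u)-g(\bar x)\ge g_t(u)-g_t(\bar x)\ge(s(f,\bar x)-\Delta(\bar x,u))\|u-\bar x\|.$$

Now use (1). □

**THEOREM 7.** *Let $\{f_t\}\in\mathcal G(X,T)$ and $f(\bar x)=0$.*

(i) *Given $0\le\tau<\varsigma(f,\bar x)$ and $\delta>0$, there is an $\varepsilon>0$ such that $\operatorname{Er}g(\bar x)\ge\tau$ for every $\{g_t\}\in\mathcal G(X,T)$ with $g(\bar x)=0$, in either of the following situations:*

- (a) *$0\in\operatorname{int}\partial f(\bar x)$, and (4) holds;*
- (b) *$0\notin\operatorname{int}\partial f(\bar x)$, $\Delta(\bar x,u)\le\varepsilon$ for $0<\|u-\bar x\|\le\delta$, and $f_t(\bar x)\ge-\varepsilon$ for all $t\in T_g(\bar x)$.*

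(ii) *If $\varsigma(f,\bar x)=0$ and $\varepsilon>0$, there is a family $\{g_t\}\in\mathcal G(X,T)$ with $|g_t-f_t|\le\varepsilon\|\cdot-\bar x\|$ for all $t$ and $\operatorname{Er}g(\bar x)\le\varepsilon$.*

*Proof.* (i) By Propositions 1 and 2, it suffices to show that $|s(g,\bar x)|\ge\tau$. In case (a), apply Lemma 6(ii) with $\varepsilon=s(f,\bar x)-\tau$.

In case (b), $s(f,\bar x)<-\tau$. Fix $w$ with $0<r:=\|w-\bar x\|\le\delta$ and $f(w)<-\tau r$, and then $\varepsilon>0$ with $f(w)+\varepsilon+\varepsilon r\le-\tau r$. Lemma 6(i), applied to $\{g_t\}$, gives a $t\in T_g(\bar x)$ with

$$s(g,\bar x)\,r\le g_t(w)-g_t(\bar x)\le f_t(w)-f_t(\bar x)+\varepsilon r\le f(w)+\varepsilon+\varepsilon r\le-\tau r.$$

(ii) Take $g_t=f_t+\varepsilon\|\cdot-\bar x\|$ and use Theorem 4(ii). □

## 3. Stability of global error bounds

The passage from local to global bounds is made in the next proposition. It is the only place where completeness of $X$ enters.

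**PROPOSITION 8.** *Let $f\in\Gamma_0(X)$ and $S_f\ne\emptyset$. Then*

(i) *$\varsigma(f)\le\operatorname{Er}f$;*

(ii) *$\operatorname{Er}f\le\varsigma(f,x)$ whenever $0<f(x)<\infty$.*

*Proof.* (i) Suppose that $\operatorname{Er}f<\tau<\infty$, so that

$$V:=\{x:0<f(x)<\tau\,d(x,S_f)\}\ne\emptyset.$$

Let $x\in V$ and $d=d(x,S_f)$. For $u\in S_f$, the midpoint $x'=(x+u)/2$ satisfies

$$f(x')\le f(x)/2,\qquad d-\|x'-x\|\le d(x',S_f)\le\|x'-x\|.$$

We can make $\|x'-x\|$ as close to $d/2$ as we wish. Since $f(x)/2<\tau d/2$, a suitable choice of $u$ gives $f(x)/2<\tau\,d(x',S_f)$ and $\|x'-x\|\le3d/4$. In particular $x'\in V$.

Repeating this step, we obtain points $x_k\in V$ with

$$d(x_{k+1},S_f)\le\|x_{k+1}-x_k\|\le\tfrac34\,d(x_k,S_f).$$

They form a Cauchy sequence, whose limit $z$ lies in the closed set $S_f$. If $f(z)<0$, then (2) with $w=z$ gives $-f(z)\le\tau\|x_k-z\|\to0$, which is absurd. So $f(z)=0$, and Proposition 2 yields

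$$\varsigma(f)\le\varsigma(f,z)\le\operatorname{Er}f(z)\le\tau.$$

(ii) For each $u\in S_f$ we have $-s(f,x)\ge f(x)/\|x-u\|$. Take the supremum over $u$. □

*Remark 9.* Both inequalities are known [1, 8], as is the principle that convex local error bounds with a common constant yield a global one; see [3, 15]. Successive approximation with geometrically decreasing steps is also classical; for a recent use with error bounds see [4, Theorem 3.1]. We have not seen the midpoint argument above in the literature.

Fix $x_0\in\operatorname{dom}f$ and put $\rho(x):=1+\|x-x_0\|$. The asymptotic qualification condition of [8] is the following.

**(AQC)** One has $\liminf_k\|x_k^*\|\ge\varsigma(f)$ whenever $f(x_k)<0$, $x_k^*\in\partial f(x_k)$, and either

- (a) $\{x_k\}$ is bounded and $f(x_k)\to0$, or
- (b) $\|x_k\|\to\infty$ and $f(x_k)/\|x_k\|\to0$.

**DEFINITION 10** ([8]). Let $S_f\ne\emptyset$ and $\varepsilon\ge0$. The set $\operatorname{Ptb}_{x_0}(f,\varepsilon)$ consists of the functions $g$ such that $S_g\ne\emptyset$, $|g(x_0)-f(x_0)|\le\varepsilon$, and $g-f$ is $\varepsilon$-Lipschitz on $\operatorname{dom}g=\operatorname{dom}f$.

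Every such $g$ satisfies

$$f-\varepsilon\rho\le g\le f+\varepsilon\rho.\tag{5}$$

**THEOREM 11.** *Let $f\in\Gamma_0(X)$, $S_f\ne\emptyset$, and $x_0\in\operatorname{dom}f$.*

(i) *Assume (AQC), or assume that $0\in\operatorname{int}\partial f(\bar x)$ at some zero $\bar x$ of $f$. If $0\le\tau<\varsigma(f)$, there is an $\varepsilon>0$ such that $\operatorname{Er}g\ge\tau$ for all $g\in\Gamma_0(X)\cap\operatorname{Ptb}_{x_0}(f,\varepsilon)$.*

(ii) *Let $\varsigma(f)=0$, $f(\bar x)=0$, $\varepsilon>0$, and $\xi:=\varepsilon\min(1/2,\|x_0-\bar x\|^{-1})$. Then $g:=f+\xi\|\cdot-\bar x\|$ belongs to $\Gamma_0(X)\cap\operatorname{Ptb}_{x_0}(f,\varepsilon)$, and $\operatorname{Er}g\le\varepsilon$.*

(iii) *Under the assumptions of* (ii), *the same is true of $g:=f+\langle x^*,\cdot-\bar x\rangle$ for some $x^*\in\xi B^*$.*

*Proof.* (i) The second assumption gives $f\ge0$, in which case (AQC) holds vacuously. So we may assume (AQC). Fix $\sigma\in(\tau,\varsigma(f))$. We claim that, for some $\varepsilon\in(0,\sigma-\tau]$,

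$$\varsigma(f,x)\ge\sigma\qquad\text{whenever }-\varepsilon\rho(x)\le f(x)<\infty.\tag{6}$$

This holds by definition if $f(x)=0$, and by Proposition 8 if $f(x)>0$. If the claim failed, there would thus be points $x_k$ and subgradients $x_k^*\in\partial f(x_k)$ with

$$f(x_k)<0,\qquad f(x_k)/\rho(x_k)\to0,\qquad\|x_k^*\|<\sigma.$$

Some subsequence of $\{x_k\}$ is bounded or tends to infinity in norm. Either possibility contradicts (AQC).

Now let $g\in\Gamma_0(X)\cap\operatorname{Ptb}_{x_0}(f,\varepsilon)$. By (5), estimate (6) applies at every zero $x$ of $g$, and then (3) gives $\varsigma(g,x)\ge\sigma-\varepsilon\ge\tau$. Hence $\operatorname{Er}g\ge\varsigma(g)\ge\tau$ by Proposition 8(i).

(ii), (iii) In both cases the added term is convex, $\xi$-Lipschitz, and zero at $\bar x$, so $g\in\Gamma_0(X)\cap\operatorname{Ptb}_{x_0}(f,\varepsilon)$. If $\varsigma(f,\bar x)=0$, Theorem 4 with $\xi$ in place of $\varepsilon$ supplies $x^*$ and gives $\operatorname{Er}g\le\operatorname{Er}g(\bar x)\le\xi$.

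Otherwise $f$ has a zero $z\ne\bar x$ with $\varsigma(f,z)<\varepsilon/2$. For (iii), choose $x^*\in\xi B^*$ with $\langle x^*,z-\bar x\rangle>0$. In both cases $g(z)>0$, so Proposition 8(ii) and (3) give

$$\operatorname{Er}g\le\varsigma(g,z)\le\varsigma(f,z)+\xi<\varepsilon.\qquad\square$$

The appeal to completeness cannot be removed.

*Example 12.* On the space of finitely supported sequences with the $\ell^2$ norm, let

$$f(x)=\sum_{n\ge1}(2^nx_n^2+x_n)=\sum_{n\ge1}2^n(x_n+2^{-n-1})^2-\tfrac14.$$

This function is finite, convex, and lower semicontinuous. A subgradient at any point would take the value $1$ on all but finitely many coordinate vectors $e_n$, which is impossible for a continuous functional. So $\varsigma(f)=\infty$, and (AQC) is vacuous. But $f(0)=0<f(e_1)$, so $\operatorname{Er}f<\infty$. The conclusion of Theorem 11(i) fails even for $g=f$.

When the members of a system are perturbed separately, the difference of the two maxima need not have a small Lipschitz constant. It still satisfies (5), however, and this suffices if $f$ takes a negative value.

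**PROPOSITION 13.** *Let $f\in\Gamma_0(X)$ satisfy (AQC) and $\inf f<0$. Let $x_0\in\operatorname{dom}f$ and $0\le\tau<\varsigma(f)$. Then there is an $\varepsilon>0$ such that every $g\in\Gamma_0(X)$ satisfying (5) has $S_g\neq\emptyset$ and $\operatorname{Er}g\ge\tau$.*

*Proof.* Fix $\sigma\in(\tau,\varsigma(f))$. For small $\delta>0$ the function $F:=f+\delta\rho$ takes a negative value, and so lies in $\Gamma_0(X)\cap\operatorname{Ptb}_{x_0}(f,\delta)$. By Theorem 11(i), we can fix such a $\delta<\sigma-\tau$ with $\operatorname{Er}F>\sigma$. Choose $\varepsilon\in(0,\delta)$ with

$$(\delta-\varepsilon)\Big(\frac{\sigma}{\delta+\varepsilon}-1\Big)\ge\tau.$$

This is possible because the left side tends to $\sigma-\delta$ as $\varepsilon\downarrow0$. Condition (5) now reads

$$g+(\delta-\varepsilon)\rho\le F\le g+(\delta+\varepsilon)\rho.$$

In particular $S_g\supseteq S_F\ne\emptyset$. If $g(z)=0$, then $0<F(z)\le(\delta+\varepsilon)\rho(z)$, so there is a $w\in S_F$ for which $r:=\|w-z\|$ satisfies $0<\sigma r<(\delta+\varepsilon)\rho(z)$. Therefore

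$$-s(g,z)\ge\frac{-g(w)}{r}\ge(\delta-\varepsilon)\frac{\rho(w)}{r}\ge(\delta-\varepsilon)\Big(\frac{\rho(z)}{r}-1\Big)\ge\tau.$$

Thus $\varsigma(g)\ge\tau$, and Proposition 8(i) applies. □

**THEOREM 14.** *Let $\{f_t\}\in\mathcal G(X,T)$, $S_f\ne\emptyset$, and $x_0\in X$.*

(i) *Given $0\le\tau<\varsigma(f)$, there is an $\varepsilon>0$ such that $\operatorname{Er}g\ge\tau$ for every $\{g_t\}\in\mathcal G(X,T)$ with $S_g\ne\emptyset$, in either of the following situations:*

- (a) *$0\in\operatorname{int}\partial f(\bar x)$ at some zero $\bar x$ of $f$, and (4) holds;*
- (b) *$0\notin\partial f(x)$ at every zero $x$ of $f$, (AQC) holds, and*

$$\sup_{u\ne x}\Delta(x,u)\le\varepsilon,\qquad\sup_{t\in T}|g_t(x_0)-f_t(x_0)|\le\varepsilon,\tag{7}$$

*where the first supremum is over all pairs of distinct points of $X$.*

(ii) *If $\varsigma(f)=0$ and $\varepsilon>0$, there is a family $\{g_t\}\in\mathcal G(X,T)$ satisfying (7), with $T_g(x)=T_f(x)$ for all $x$, $S_g\ne\emptyset$, and $\operatorname{Er}g<\varepsilon$.*

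*Proof.* (i) In case (a), take $\varepsilon=s(f,\bar x)-\tau>0$. Lemma 6(ii) gives $s(g,\bar x)\ge\tau$. For $z\ne\bar x$, it follows from (1) that

$$-s(g,z)\ge\frac{g(z)-g(\bar x)}{\|z-\bar x\|}\ge s(g,\bar x)\ge\tau.$$

Hence $\operatorname{Er}g\ge\varsigma(g)\ge\tau$.

In case (b), $S_f\ne\emptyset$ and no zero of $f$ is a minimizer, so $\inf f<0$. By (7), $|g_t-f_t|\le\varepsilon\rho$ for every $t$. Taking maxima gives (5), and Proposition 13 applies.

(ii) Since $\varsigma(f)<\infty$, the function $f$ has a zero $\bar x$. Apply Theorem 11(ii) with $\varepsilon/2$ in place of $\varepsilon$, and add the resulting term $\xi\|\cdot-\bar x\|$ to every $f_t$. □
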